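# The transportation bound and the true error of scenario trees

Claude

*Autonomous unpublished manuscript*

**Abstract** A scenario tree is often generated as the image of a stochastic process under a nonanticipative map, and the transportation cost of the map is reported as its error. We compare this cost with the worst-case error of the optimal value over all multistage problems with 1-Lipschitz objective. In general the cost is not an upper bound. For processes with smooth, rapidly decaying conditional densities, and for stagewise maps whose node values are conditional means, it is an asymptotic bound up to the factor 2. For scalar nearest neighbor trees the factor is 4/3, which is optimal. For the same processes we construct staggered trees which need no factor at all, provided that the horizon is long enough and the unit ball of the norm tiles by a lattice, or that the process is scalar with two stages. In these cases we obtain the exact asymptotic error of the best tree with $N$ scenarios. The nested distance can exceed this error by an arbitrarily large factor.

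**Keywords** Scenario trees · Stochastic optimization · Causal transport · Quantization

**Mathematics Subject Classification** 90C15 · 60B05 · 94A29

## 1 Introduction

A scenario tree is useful to the extent that it reproduces optimal values. Pflug and Pichler [11] generate trees by applying a nonanticipative map $\xi\mapsto Y$ to the process, and they assess the result by the *transportation bound* $\mathbb E\|\xi-Y\|$. Their Theorem 16 asserts that this number bounds the error of every convex problem with 1-Lipschitz objective.

The established guarantees use the nested distance [10] instead. They multiply the error of each stage by the Lipschitz constants of all later transitions (Mirkov and Pflug [7], Timonina-Farkas [14]). The recent optimal branching numbers of Pflug and Pichler [12, Proposition 1.13] contain these products as well. The transportation bound contains no such amplification. We therefore ask:

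*How does the transportation bound compare with the error that a tree actually causes in the worst case?*

The answer has four parts. In (ii) and (iii) the process is smooth in the sense of Definition 4.

(i) Theorem 16 of [11] holds in one direction only. The other direction can fail by any factor (Example 3).

(ii) For fine trees which satisfy the equilibrium conditions of the algorithms in [11], the amplification nevertheless disappears. To leading order the error is at most twice the transportation bound. For scalar nearest neighbor trees the sharp factor is $4/3$ (Theorem 7 and Example 9).

(iii) Staggering the successors of neighboring nodes removes the factor. Suppose that the process is scalar or that the maximum norm is used, and that the horizon is long enough. Then the least error with $N$ scenarios is asymptotically *equal* to the least transportation bound, and we give the constant. For scalar processes this also holds with two stages (Theorem 10).

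(iv) The best nested distance is not within any universal factor of the best error, even for two Gaussian stages (Proposition 16).

Several ingredients have earlier sources. Transferring policies along causal couplings is standard, see Backhoff et al. [1] and [10]. Conditional means are known to cancel first order errors for smooth integrands (Pagès [8]). The difficulty here is that the worst integrand has kinks on the scale of the tree. Unbiased splitting among nodes underlies the barycentric trees of Frauendorfer [3] and the dual quantization of Pagès and Wilbertz [9]. Our allocation of nodes is of the type derived by high-resolution analysis for sequential scalar quantizers by Balasubramanian et al. [2]. We also use the Strang–Fix conditions [13] and averaging over lattices (cf. Loeliger [6]). To our knowledge, the comparisons (ii) and (iii) are new.

*Outline of the paper.* Section 2 defines the error and studies value functions. Section 3 treats given trees, and Sect. 4 constructs asymptotically optimal ones. Section 5 compares with the nested distance, and Sect. 6 concludes.

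## 2 Approximation of optimal values

### 2.1 Trees and transport maps

Fix a norm $|\cdot|$ on $\mathbb R^m$, with dual norm $|\cdot|_*$. For paths write $x^t=(x_1,\dots,x_t)$ and $\|x^t\|=\sum_{s\le t}|x_s|$. The process $\xi=(\xi_1,\dots,\xi_T)$ has law $P$ and finite mean, and $T\ge2$.

A tree $\mathbb T$ is finite and has height $T$. Its random path is $n_1,\dots,n_T$, and $Y_t\in\mathbb R^m$ is the value at the node $n_t$. A *nonanticipative map* selects the path so that $n_t$ is a function of $\xi^t$. The tree carrying the resulting probabilities is the *pushforward tree*.

A *problem* consists of a nonempty set $\mathbb X$ of feasible decisions $a=(a_0,\dots,a_T)$ in a product of metric spaces, and of a Borel objective $Q$ with
$$|Q(a,x)-Q(a,x')|\le\|x-x'\|,\qquad \inf_aQ(a,0)>-\infty .$$
Let $v(P)$ be the infimum of $\mathbb E\,Q(a,\xi)$ over feasible Borel policies in which $a_t$ depends on $\xi^t$. Let $v(\mathbb T)$ be the infimum of $\mathbb E\,Q(a,Y)$ over those in which $a_t$ depends on $n_t$.

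**Definition 1** *(Worst-case error)* Set
$$\Delta(P,\mathbb T):=\sup|v(P)-v(\mathbb T)|,$$
the supremum being over all problems. Let $\Delta_N$ be the infimum of $\Delta(P,\mathbb T)$ over all trees with at most $N$ leaves. Let $\tau_N$ be the infimum of $\mathbb E\|\xi-Y\|$ over all nonanticipative maps into such trees.

Our upper bounds need no convexity. Our lower bounds use problems that are linear in the decision, so all results also hold for the class of convex problems.

**Proposition 2** (i) *If $\mathbb T$ is the pushforward under a nonanticipative map, possibly randomized independently of $\xi$, then $v(P)\le v(\mathbb T)+\mathbb E\|\xi-Y\|$.*

(ii) *It holds that $\tau_N\le\Delta_N$.*

*Proof* For (i), apply a policy of the tree along the selected path, and fix the randomization at a favorable value.

For (ii), given a tree, let $a_t$ be a probability vector on the nodes of stage $t$. Require the weight of each node to be the sum of the weights of its successors. With node values $z_n$, put
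$$Q(a,x)=\sum_t\sum_na_t(n)\,|x_t-z_n|.$$
Then $v(\mathbb T)=0$. A policy for $P$ describes a randomized nonanticipative map into the tree, and fixing the randomization gives $v(P)\ge\tau_N$. □

**Example 3** Let $\xi_1$ and $\xi_2-K\xi_1$ be independent standard normal variables, $K>0$. Take $Y_1=0$, and let $Y_2$ be a fine symmetric quantization of $\xi_2$. For $Q=a_1x_2$ with $|a_1|\le1$,
$$v(\mathbb T)-v(P)=K\,\mathbb E|\xi_1|,$$
while $\mathbb E\|\xi-Y\|$ is arbitrarily close to $\mathbb E|\xi_1|$. This is a variant of the familiar examples on loss of information (cf. Heitsch et al. [5]). It contradicts [11, Theorem 16]. The proof given there conditions a policy on the image path, and the result need not be nonanticipative on the tree.

### 2.2 Smooth processes

**Definition 4** The law $P$ is *smooth* if $\xi_t$, given $\xi^{t-1}=x$, has a density $p_t(z|x)$ with the following properties. It is twice continuously differentiable in $(x,z)$. Further, there is a Lipschitz function $c_t$ such that, for every $k$, the density and its derivatives up to order two are bounded by $C_k(1+|z-c_t(x)|)^{-k}$.

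Nondegenerate Gaussian processes are smooth. So are the recursions $\xi_t=c_t(\xi^{t-1})+\eta_t$, if the $c_t$ are $C^2$ with bounded first and second derivatives and the $\eta_t$ are independent with Schwartz densities. The Markov property is not required.

From now on $P$ is smooth. Unless stated otherwise, $C$ denotes constants that depend only on $P$ and the norm. Three consequences of the definition will be used.

* **(S1)** For 1-Lipschitz $\varphi$, the first and second derivatives of $x\mapsto\int\varphi(z)p_t(z|x)\,dz$ are bounded by $C$.
* **(S2)** $\int|p_t(z|x)-p_t(z|x')|\,dz\le C\|x-x'\|$.
* **(S3)** Products $\prod_{s\le t}p_s^{\alpha_s}$ with all $\alpha_s>0$ decay faster than any power of $\|x^t\|$. The joint density $p$ and its first two derivatives decay faster than any power of $\|x\|$.

For (S1), subtract the constant $\varphi(c_t(x))$. For (S3), use $1+\|x^t\|\le C\prod_{s\le t}(1+|x_s-c_s(x^{s-1})|)$.

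The past influences a problem through the objective and through the law of the future. We separate these two roles, writing $y$ for the first and $x$ for the second. Put $W_T(a;y,x)=Q(a,y)$ and
$$V_t(a^{t-1};y,x)=\inf_{a_t}W_t(a^t;y,x),$$
$$W_{t-1}(a^{t-1};y,x)=\int V_t\big(a^{t-1};(y,z),(x,z)\big)\,p_t(z|x)\,dz .$$
Here $a^t=(a_0,\dots,a_t)$ ranges over initial parts of feasible decisions.

**Proposition 5** (i) *The functions $V_t$ and $W_t$ are 1-Lipschitz in $y$. In $x$ they are $C$-Lipschitz and semiconcave, that is, their central second differences with step $u$ are at most $C\|u\|^2$.*

(ii) *It holds that $v(P)=V_0$. For every $\epsilon>0$ there are a policy $a(\cdot)$ and a Borel function $M$ with*
$$Q(a(x),x)\le v(P)+M(x)+\epsilon\quad\text{for all }x, \tag{1}$$
*such that $\int M\,dP=0$, $|M(x)|\le C(1+\|x\|)$, and $M$ is 1-Lipschitz in $x_T$.*

*Proof* (i) We use backward induction. Infima preserve all three properties, and the property in $y$ is clear. Put $\varphi(x,z)=V_t(a^{t-1};(y,z),(x,z))$. By (S2), the increment of $W_{t-1}$ from $x$ to $x+u$ equals
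$$\int[\varphi(x+u,z)-\varphi(x,z)]\,p_t(z|x)\,dz+\int\varphi(x,z)\,[p_t(z|x+u)-p_t(z|x)]\,dz$$
up to $C\min(\|u\|,\|u\|^2)$. Both integrals are $O(\|u\|)$. After adding the increment for $-u$, each contributes at most $C\|u\|^2$, the first by the induction hypothesis and the second by (S1).

(ii) By backward induction, the conditional cost of any policy given $\xi^t=x$ is at least $W_t(a^t(x);x,x)$. Hence $v(P)\ge V_0$.

By (i), one can choose $a_t$ constant on the cubes of a fine partition and $\epsilon/(T+1)$-optimal for $W_t(\cdot\,;x^t,x^t)$ at every point. Telescoping gives (1), with $V_0$ in place of $v(P)$, for
$$M(x)=\sum_{t=1}^T\big[V_t(a^{t-1};x^t,x^t)-W_{t-1}(a^{t-1};x^{t-1},x^{t-1})\big].$$
The $t$-th term is a Lipschitz function of $x_t$ minus its conditional mean. This gives the properties of $M$, and integrating (1) gives $v(P)\le V_0$. □

Now fix $a^{t-1}$ and $y$, and put
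$$G(z)=V_t\big(a^{t-1};(y,z),(y,z)\big). \tag{2}$$
By Proposition 5, $G$ is $C$-Lipschitz, and for every $z$ there is a $g(z)$ with $|g(z)|_*\le C$ and
$$G(z+u)\le G(z)+g(z)\cdot u+|u|+C|u|^2\quad\text{for all }u. \tag{3}$$
The admissible pairs $(z,g)$ form a closed set, so $g$ can be chosen Borel. The essential point is that the coefficient of $|u|$ in (3) is 1, whatever the process.

## 3 The transportation bound for stationary trees

### 3.1 A single period

Fix a constant $C$. Let $\mathcal G$ be the class of $C$-Lipschitz functions with property (3). Let $\mathcal M$ be the class of probability densities $\mu$ that are bounded by $C$, are $C$-Lipschitz, and satisfy $\int|z-c|^2\mu(z)\,dz\le C$ for some $c$.

**Proposition 6** *For every $\eta>0$ there is a $\delta>0$ with the following property. If $G\in\mathcal G$, $\zeta$ has a density $\mu\in\mathcal M$, and $e:=(\mathbb E|\zeta-Y|^2)^{1/2}\le\delta$, then*
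$$\mathbb E\,G(Y)-\mathbb E\,G(\zeta)\le\gamma\,\mathbb E|\zeta-Y|+\eta e \tag{4}$$
*in each of the following cases:*

(i) *$\mathbb E[\zeta|Y]=Y$ and $\gamma=2$;*

(ii) *$m=1$, $Y$ is the point nearest to $\zeta$ in a finite set, and $\gamma=4/3$.*

*Proof* (i) Suppose that (4) fails along a sequence $(G_k,\zeta_k,Y_k)$ with $e_k\to0$. After translations the densities $\mu_k$ are tight and $G_k(0)=0$. Along a subsequence, $G_k$ converges locally uniformly to a Lipschitz function $G$.

Let $G$ be differentiable at $z$, as is the case almost everywhere. Every cluster point $g$ of $g_k(z)$ satisfies (3) for $G$, and hence $|g-\nabla G(z)|_*\le1$. The bounded functions
$$r_k=(|g_k-\nabla G|_*-1)_+$$
therefore tend to zero almost everywhere. As the $\mu_k$ are bounded and tight, $\|r_k\|_{L^2(\mu_k)}\to0$. For the same reason, mollifying $\nabla G$ gives a Lipschitz field $\phi$ with $\|\nabla G-\phi\|_{L^2(\mu_k)}\le\eta/2$ for all $k$.

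Write $D_k=Y_k-\zeta_k$. Then $\mathbb E\,\phi(Y_k)\cdot D_k=0$, so $\mathbb E\,\phi(\zeta_k)\cdot D_k=O(e_k^2)$. It follows that
$$\mathbb E\,g_k(\zeta_k)\cdot D_k\le\mathbb E|D_k|+(\eta/2+o(1))\,e_k .$$
Inserting this into (3), with $z=\zeta_k$ and $u=D_k$, gives (4) for large $k$. This is a contradiction.

(ii) Consider a gap $[y,y']$ of length $\ell$ between consecutive points of the set. For $z=y+s\ell$, two applications of (3) give
$$(1-s)G(y)+sG(y')-G(z)\le2s(1-s)\ell+C\ell^2 .$$
The linear interpolant and $G(Y)$ have the same Lebesgue integral over the gap, and $\int|Y-z|\,dz=\ell^2/4$. Hence
$$\int_y^{y'}\big(G(Y)-G(z)\big)\,dz\le\Big(\frac43+4C\ell\Big)\int_y^{y'}|Y-z|\,dz .$$
Call the gap *good* if $\ell\le\eta$ and $\sup\mu\le(1+\eta)\inf\mu$ on it. On a good gap the last inequality holds for the measure $\mu(z)\,dz$, with the factor $4/3+O(\eta)$.

Choose $c>0$ such that $\{\mu<c\}$ has probability at most $\eta^2$ for all $\mu\in\mathcal M$. If $\mu(z)\ge c$, then $\mu\ge c/2$ within distance $c/(2C)$ of $z$. An interval of length $r$ in this neighborhood that contains no point of the set forces $e^2\ge cr^3/24$. For small $\delta$, therefore, every such $z$ lies in a good gap.

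The complement of the good gaps thus has probability at most $\eta^2$, and it contributes at most $C\eta e$. Rescaling $\eta$ finishes the proof. □

### 3.2 The main theorem for pushforward trees

Call a nonanticipative map *stagewise* if $n_t$ is a function of $n_{t-1}$ and $\xi_t$. Call it *stationary* if $\mathbb E[\xi_t|n_t]=Y_t$ for all $t$. Algorithm 5 of [11] uses the stagewise rule of the nearest successor. For the Euclidean norm and order $r=2$, stationarity says that its expected updates vanish.

**Theorem 7** (Corrected transportation bound) *Let $P$ be smooth and $\eta>0$. There is a $\delta>0$ such that, for every stagewise and stationary map with $e:=(\mathbb E\|\xi-Y\|^2)^{1/2}\le\delta$, the pushforward tree satisfies*
$$\Delta(P,\mathbb T)\le\gamma\,\mathbb E\|\xi-Y\|+\eta e \tag{5}$$
*with $\gamma=2$. If $m=1$ and the map selects the nearest successor, then (5) holds with $\gamma=4/3$.*

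*Proof* By Proposition 2 it suffices to bound $v(\mathbb T)-v(P)$. At each node choose $a_t$ nearly optimal for $W_t(\cdot\,;Y^t,Y^t)$. Up to an arbitrarily small amount,
$$v(\mathbb T)-v(P)\le\sum_{t=1}^T\mathbb E\big[V_t(a^{t-1};Y^t,Y^t)-W_{t-1}(a^{t-1};Y^{t-1},Y^{t-1})\big]. \tag{6}$$
Fix $t$ and write $n=n_{t-1}$. Let $G_n$ be the function (2) for the decisions and values leading to $n$, and put $\Phi_n(x)=\int G_n(z)p_t(z|x)\,dz$. The $t$-th term of (6) equals
$$\mathbb E\big[G_n(Y_t)-G_n(\xi_t)\big]+\mathbb E\big[\Phi_n(\xi^{t-1})-\Phi_n(Y^{t-1})\big]. \tag{7}$$

Consider the first expectation. Let $\delta_1\le1$ be the threshold from Proposition 6. At a node with $\mathbb E[\|\xi-Y\|^2|n]\le\delta_1^2$, the conditional density of $\xi_t$ belongs to $\mathcal M$, for a constant depending only on $P$. Indeed, it is a mixture of the densities $p_t(\cdot|x)$, and $c_t$ is Lipschitz. So (4) applies at these nodes.

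The other nodes have total probability at most $e^2/\delta_1^2$. By the Cauchy–Schwarz inequality they contribute at most $Ce^2/\delta_1$. The first expectation in (7) is thus at most
$$\gamma\,\mathbb E|\xi_t-Y_t|+\eta e+Ce^2/\delta_1 .$$

By (S1), the second expectation is at most
$$\sum_{s<t}\mathbb E\big[u_s(n_{t-1})\cdot(\xi_s-Y_s)\big]+Ce^2,$$
where $u_s$ is the bounded partial gradient of $\Phi_n$ at $Y^{t-1}$. Because the map is stagewise, $\mathbb E[u_s(n_{t-1})|\xi^s]=U(n_s,\xi^s)$. Here $U(n',x)$ is the mean of $u_s$ when the rule is started at the node $n'$ and fed with a future drawn from $P(\cdot|x)$.

By (S2), $U(n',\cdot)$ is $C$-Lipschitz. By stationarity, $\mathbb E[U(n_s,Y^s)\cdot(\xi_s-Y_s)]=0$. Hence the second expectation in (7) is at most $Ce^2$. Sum over $t$, rescale $\eta$, and take $\delta$ small. □

Algorithms 6 and 7 of [11] proceed differently. At each node they quantize a variable $\zeta_t$ with density $p_t(\cdot|Y^{t-1})$ to obtain $Y_t$. The products of Lipschitz constants drop out here too.

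**Corollary 8** *For such trees, if $\mathbb E[\zeta_t|n_t]=Y_t$ for all $t$, Theorem 7 holds with $\zeta$ in place of $\xi$.*

*Proof* The bound on $v(\mathbb T)-v(P)$ follows as before, the second term of (7) being absent. Conversely, since $V_t\le W_t$, every policy on the tree satisfies
$$v(P)-\mathbb E\,Q(a,Y)\le\sum_t\mathbb E[G_n(\zeta_t)-G_n(Y_t)].$$
By (3) at $z=Y_t$ and stationarity, the right-hand side is at most $\mathbb E\|\zeta-Y\|+Ce^2$. □

### 3.3 Optimality of the factor 4/3

**Example 9** Take the standard Gaussian random walk with two stages. Use an optimal quadratic $k$-point quantizer for $\xi_1$. At each node, use an optimal quadratic quantizer of the conditional law of $\xi_2$ with root mean square error at most $k^{-2}$.

Optimal quadratic quantizers are stationary and use nearest neighbors, and the $k$-point error for the normal law is $O(1/k)$ (Graf and Luschgy [4, Sects. 4 and 6]). So $e=O(1/k)$, whereas $\mathbb E|\xi_1-Y_1|\ge c/k$ because the density is bounded.

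For $a=y+s\ell$ in a gap of the first quantizer put $F(a)=2s(1-s)\ell$, and put $F=0$ outside the gaps. At stage 1 the decision maker either abstains, at cost zero, or chooses such an $a$ and pays
$$Q(a,x)=-F(a)+|x_1-a|+(2s-1)(x_2-a).$$
This objective is 1-Lipschitz. Allowing mixed decisions makes it linear and changes neither optimal value.

On the tree $\mathbb E[Y_2|n_1]=Y_1$. The conditional cost is therefore
$$-F(a)+|Y_1-a|+(2s-1)(Y_1-a).$$
As a function of $Y_1$ it is convex and vanishes at both ends of the gap, so it is nonnegative at all nodes. Hence $v(\mathbb T)=0$. Under $P$, the choice $a=\xi_1$ gives $v(P)\le-\mathbb E\,F(\xi_1)$.

The integral of $F$ over a gap is $\ell^2/3$. The decomposition into good gaps from Proposition 6 now yields
$$\Delta(P,\mathbb T)\ge\big(\tfrac43-o(1)\big)\,\mathbb E\|\xi-Y\|\qquad(k\to\infty).$$
So the factor $4/3$ in Theorem 7 cannot be lowered.

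## 4 Trees with a prescribed number of scenarios

Let $\Gamma\subset\mathbb R^m$ be a lattice of covolume one, and let $\mathcal V$ be a bounded fundamental domain that is centrally symmetric up to null sets. Put $\kappa_{\mathcal V}=\int_{\mathcal V}|z|\,dz$. Let $\kappa\le\kappa_{\mathcal V}$ be the same integral over the centered ball of volume one. For $m=1$ and the absolute value, $\kappa=1/4$.

With $\beta_t=m(T-t+1)+1$, define $\theta_T=1$ and
$$\theta_{t-1}(x)=\Big(\int\theta_t(x,z)^{1/\beta_t}\,p_t(z|x)^{1-1/\beta_t}\,dz\Big)^{\beta_t},\qquad\theta:=\theta_0 .$$
By smoothness, these functions are continuous and bounded away from zero and infinity.

**Theorem 10** (Error of the best tree) *There is a $T_0$, depending only on the norm and on $\mathcal V$, such that the following holds for every smooth $P$. If $T\ge T_0$, or if $m=1$ and $T=2$, then as $N\to\infty$*
$$(1-o(1))\,\kappa\,T\Big(\frac\theta N\Big)^{\frac1{mT}}\le\tau_N\le\Delta_N\le(1+o(1))\,\kappa_{\mathcal V}\,T\Big(\frac\theta N\Big)^{\frac1{mT}} . \tag{8}$$
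*If moreover $\mathcal V$ is a ball, as can be arranged for $m=1$ and for the maximum norm, then*
$$\Delta_N\sim\tau_N\sim\kappa\,T\,(\theta/N)^{1/(mT)} .$$
*For every other $T$, (8) holds with the right-hand side multiplied by 2, and by $4/3$ if $m=1$.*

For the Euclidean plane the hexagon gives $\kappa_{\mathcal V}/\kappa<1.003$. For recursions $\xi_t=c_t(\xi^{t-1})+\eta_t$, the constant $\theta$ does not depend on the functions $c_t$ at all. The proof of the theorem occupies the rest of this section.

### 4.1 The lower bound

Define the *optimal mesh* by
$$h_t(x^t)=\prod_{s\le t}\Big(\frac{\theta_s}{\theta_{s-1}\,p_s}\Big)^{1/\beta_s},\qquad h_0=1 .$$
The recursion for $\theta_t$ says that $h_t(\xi^t)$ is a martingale with mean one. Multiplying the identities $p_t=(\theta_t/\theta_{t-1})(h_{t-1}/h_t)^{\beta_t}$ gives
$$\prod_{t=1}^Th_t^{-m}=\theta\,p\,h_T\quad\text{on }\{p>0\}. \tag{9}$$
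The left-hand side vanishes on $\{p=0\}$, so its integral is $\theta$.

**Proposition 11** *The first inequality in (8) holds for every $T$.*

*Proof* Fix $R$ and $\eta$. Let $D_t$ be the set of $x^t$ with $\|x^t\|\le R$ and $p_s\ge1/R$ for all $s\le t$. Choose $r$ such that each $p_t(\cdot|x)$ varies by a factor of at most $1+\eta$ on sets of diameter $2r$ on which it is at least $1/R$.

Take a map with at most $N$ leaves, and let
$$A_t=\{x^t\in D_t:\ |x_s-Y_s|\le r\text{ for all }s\le t\}.$$
For $x^t\in A_t$, let $k_t(x^t)^m$ be the volume of the set of all $z$ such that $(x^{t-1},z)$ lies in $A_t$ and is mapped to the same node as $x^t$. Then $k_t>0$ almost everywhere on $A_t$.

Balls minimize the first moment among sets of given volume, so
$$(1+\eta)\,\mathbb E|\xi_t-Y_t|\ge\kappa\,\mathbb E[k_t;A_t].$$
Integrating successively over $x_T,\dots,x_1$, each leaf contributes at most one to $\int_{A_T}\prod_tk_t^{-m}\,dx$. This integral is therefore at most $N$.

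Put $P^*=h_TP$ and $u=\prod_t(k_t/h_t)^{1/T}$. The martingale property and the inequality of arithmetic and geometric means give
$$\sum_t\mathbb E[k_t;A_t]\ge T\,\mathbb E^*[u;A_T].$$
By (9), $\mathbb E^*[u^{-mT};A_T]\le N/\theta$. Hölder's inequality then yields
$$(1+\eta)\,\mathbb E\|\xi-Y\|\ge\kappa\,T\,P^*(A_T)^{1+1/(mT)}\,(\theta/N)^{1/(mT)} .$$
Only sequences of maps with $\mathbb E\|\xi-Y\|\to0$ matter, and along them $P^*(A_T)\to P^*(D_T)$. Finally let $R\to\infty$ and $\eta\to0$. □

### 4.2 Staggered lattices

To pass from the process to the tree, one must round stage by stage. The way back is less restricted: one may add to the tree *any* independent random vector, however its stages depend on each other. We exploit this asymmetry.

**Definition 12** Given linear maps $A_{ts}$ of $\mathbb R^m$, the associated *staggered lattice* is
$$\Lambda=\Big\{\lambda:\ \lambda_t=k_t+\sum_{s<t}A_{ts}k_s,\quad k\in\Gamma^T\Big\}.$$
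Let $\Lambda'$ be its projection to the first $T-1$ stages. A *return noise* for $\Lambda$ is a bounded random vector $Z\in\mathbb R^{mT}$ with a density, such that

* **(R1)** $Z$ is uniformly distributed modulo $\Lambda$;
* **(R2)** $\mathbb E[Z\mid Z^{T-1}\bmod\Lambda']=0$.

Every $x$ lies in exactly one cell $\lambda+\mathcal V^T$, and $\lambda_t$ depends only on $x^t$. For a uniform input this rounding costs $T\kappa_{\mathcal V}$, whatever the staggering. We look for a return noise that costs no more.

**Example 13** (i) Let $U,U'$ be independent and uniform on $\mathcal V$. Then $U+U'$ is uniform modulo $\Gamma$. Each of $U$ and $U'$ is independent of $(U+U')\bmod\Gamma$, so
$$\mathbb E[U+U'\mid(U+U')\bmod\Gamma]=0 .$$
Hence $T$ independent copies form a return noise for $\Gamma^T$. Its cost $\mathbb E\|Z\|$ is at most $2T\kappa_{\mathcal V}$, and it equals $\frac43T\kappa$ for $m=1$.

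(ii) For $m=1$ and $T=2$ take the brick pattern $\Lambda=\{(i,\,j+i/2):i,j\in\mathbb Z\}$. The rhombus $|z_1|+2|z_2|\le1$ tiles the plane by $\Lambda$. Let $Z$ be uniform on it. Then $Z_1$ is distributed as in (i), and $Z_2$ is symmetric given $Z_1$. So $Z$ is a return noise, and
$$\mathbb E\|Z\|=\tfrac13+\tfrac16=\tfrac14+\tfrac14=T\kappa .$$

**Proposition 14** *There is a $T_0$ such that, for every $T\ge T_0$, some staggered lattice has a return noise with $\mathbb E\|Z\|\le T\kappa$.*

*Proof* In this proof, constants depend only on the norm and on $\mathcal V$.

*Two densities.* Let $f'$ be the density of $U+U'$. It is continuous, compactly supported and at most one, so $\int f'^2<1$.

Let $f''$ be the density proportional to $(1-|z|/\varrho)_+$, and let $B$ be the volume of its support. Polar integration gives
$$\int f''^2=\frac{2(m+1)}{(m+2)B},\qquad\kappa'':=\int|z|f''=\kappa\,\frac{m+1}{m+2}\,B^{1/m}.$$
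Since $(1+\frac1{m+1})^{m+1}>2$, we can choose $B$ so that both $\int f''^2<1$ and $\kappa''<\kappa$. Let $\rho<1$ be the larger of $\int f'^2$ and $\int f''^2$.

Put $f=f_1\otimes\dots\otimes f_T$, where $f_t=f'$ for $t\le n$ and $f_t=f''$ for $t>n$. The number $n$ is chosen at the end.

*Averaging over lattices.* Let the $A_{ts}$ send a basis of $\Gamma$ to independent uniform points of $\mathcal V$. Write $S\varphi(x)=\sum_{\lambda\in\Lambda}\varphi(x+\lambda)$. For a product $\varphi=\bigotimes\varphi_t$ of continuous, compactly supported functions put
$$I_t=\int\varphi_t,\qquad\rho_t=\int\varphi_t^2,\qquad\sigma_t=\int_{\mathcal V}\Big(\sum_{k\in\Gamma}\varphi_t(z+k)\Big)^2dz-I_t^2 .$$
We claim that
$$\mathbb E_A\int_{\mathcal V^T}(S\varphi)^2=\prod_tI_t^2+\sum_t\Big(\prod_{s<t}\rho_s\Big)\,\sigma_t\prod_{s>t}I_s^2 . \tag{10}$$

Indeed, the integral equals $\sum_\lambda\prod_tR_t(\lambda_t)$, where $R_t$ is the autocorrelation of $\varphi_t$. The vector $\lambda=0$ contributes $\prod_t\rho_t$. Group the other vectors by the first stage $t$ with $k_t\ne0$. The offsets of the later stages are then uniform modulo $\Gamma$, each conditionally on the preceding ones. Summing over $k_T,\dots,k_{t+1}$ in turn shows that this group has mean
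$$\Big(\prod_{s<t}\rho_s\Big)\,(\sigma_t+I_t^2-\rho_t)\prod_{s>t}I_s^2 .$$
Telescoping gives (10).

Apply (10) to $f$ and to each coordinate of $zf(z)$. By Example 13(i), $\sigma_t=0$ for $t\le n$ in all these cases. All $\rho_s$ are at most $\rho$, with at most one bounded exception. The product $\prod_tI_t^2$ is one for $f$ and zero otherwise. Hence $Sf-1$ and every coordinate of $S(zf)$ have expected squared $L^2(\mathcal V^T)$-norm at most $C\rho^n$.

Consequently there is an $A$ with
$$T\,\|Sf-1\|_{L^1}+\sum_t\|S(z_tf)\|_{L^1}\le CT\rho^{n/2}. \tag{11}$$
By continuity we may take $A$ rational with respect to a basis of $\Gamma$. Then $q\Gamma^T\subset\Lambda$ for some positive integer $q$.

*Two corrections.* First replace $f$ by
$$\tilde f=\frac f{\max(Sf,1)}+(1-Sf)_+\,\mathbb 1_{\mathcal V^T}.$$
Then $S\tilde f=1$ and $\int|\tilde f-f|\le\|Sf-1\|_{L^1}$. Let $\tilde Z$ have density $\tilde f$, and put $b=\mathbb E[\tilde Z\mid\tilde Z\bmod\Lambda]$. Each $\tilde Z_t$ is bounded by a constant, so (11) gives
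$$\mathbb E\|\tilde Z\|\le2n\kappa_{\mathcal V}+(T-n)\kappa''+CT\rho^{n/2},\qquad\mathbb E\|b\|\le CT\rho^{n/2}.$$

Next expand each $-b_t$ in the basis of $q\Gamma$ obtained by scaling a fixed basis of $\Gamma$. Round each coefficient at random, without bias, to a neighboring integer. Such a rounding of a number $r$ has mean absolute value $|r|$. We obtain a bounded $J\in\Lambda$ with $\mathbb E[J|\tilde Z]=-b$ and $\mathbb E\|J\|\le C\,\mathbb E\|b\|$, where $C$ does not depend on $q$.

The vector $Z=\tilde Z+J$ is uniform modulo $\Lambda$ and satisfies $\mathbb E[Z\mid Z\bmod\Lambda]=0$. So it is a return noise, with
$$\mathbb E\|Z\|/T\le\kappa''+C\rho^{n/2}+2n\kappa_{\mathcal V}/T .$$
Since $\kappa''<\kappa$, it remains to choose first $n$ and then $T_0$ large. □

### 4.3 Generation of staggered trees

We now scale a staggered lattice locally to the optimal mesh. Fix $\eta>0$, put $w(z)=(1+|z|)^2$, and regularize the mesh by
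$$\frac1{g_t(x^t)}=\frac1{h_t(x^t)}+\frac1{L\,w(x_t)} .$$
By (S3), $1/h_t\le C/w(x_t)$. So $g_t$ is continuous, $g_t\le h_t$, and $g_t/w(x_t)$ is bounded above and below by positive constants. By (9) and dominated convergence, we can fix $L$ with $\int\prod_tg_t^{-m}\le(1+\eta)\theta$.

Take a smooth $\chi\ge0$, supported in the centered cube of side $1+\eta$, whose integer translates sum to one. Given $\xi$, draw independent *labels* $J_t\in\delta\mathbb Z^m$, where $J_t=j_t$ has probability $\chi((\xi_t-j_t)/\delta)$. By dominated convergence again, we can fix $\delta$ so small that
$$\mathbb E\,g_t(J^t)\le1+\eta\ \text{ for all }t,\qquad\delta^{mT}\sum_j\prod_tg_t(j^t)^{-m}\le(1+2\eta)\theta . \tag{12}$$
For a label sequence $j$, let $H_j$ be the diagonal map that multiplies stage $t$ by $\epsilon g_t(j^t)$.

---

**Algorithm 1** Staggered tree with mesh parameter $\epsilon$

(i) **Labels.** At stage $t$, observe $\xi_t$ and draw $J_t$.

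(ii) **Rounding.** Put $Y_t=\epsilon g_t(J^t)\lambda_t$, where $\lambda\in\Lambda$ is determined stage by stage from $H_J^{-1}\xi\in\lambda+\mathcal V^T$. The node is $n_t=(J^t,Y^t)$.

(iii) **Truncation.** At the first stage with $|J_t|>\epsilon^{-1/4}$, move instead to one extra successor of the current node. From there the path has the value zero and does not branch.

(iv) **Probabilities.** Give each leaf the probability with which it is reached.

---

**Proposition 15** *If $\Lambda$ has a return noise $Z$, then*
$$\limsup_{N\to\infty}\,(N/\theta)^{1/(mT)}\,\Delta_N\le\max\{T\kappa_{\mathcal V},\ \mathbb E\|Z\|\}.$$

*Proof* We let $\epsilon\to0$ in Algorithm 1. Constants may now depend on $\eta,L,\delta,\chi,\Lambda$ and $Z$, but not on the problem.

Call $j$ *regular* if it is not truncated. For regular $j$,
$$\|H_j\|\le C\epsilon(1+\|j\|)^2\le C\epsilon^{1/2}.$$
On the event $J=j$, the process has the density $q_j(x)=p(x)\prod_t\chi((x_t-j_t)/\delta)$. Let $s_j$ be the supremum of its first and second derivatives. By (S3), $s_j$ decays faster than any power of $\|j\|$. Hence
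$$\sum_j(1+\|j\|)\,s_j\,\|H_j\|^2=O(\epsilon^2). \tag{13}$$
Also by (S3), truncated paths contribute $O(\epsilon^2)$ to all expectations below.

*Number of leaves.* For small $\epsilon$, at most $((1+2\eta)\delta)^{mT}/\det H_j$ cells $H_j(\lambda+\mathcal V^T)$ meet the support of $q_j$. The same count gives $O(\epsilon^{-mt})$ untruncated nodes at stage $t<T$, and each produces at most one extra leaf. By (12), the number of leaves is at most
$$\big((1+2\eta)^{mT+1}+o(1)\big)\,\theta\,\epsilon^{-mT}. \tag{14}$$

*From the process to the tree.* Replace $q_j$ on each cell by its average. By (12) and (13),
$$\mathbb E\|\xi-Y\|\le(1+\eta)\,T\kappa_{\mathcal V}\,\epsilon+O(\epsilon^2).$$
By Proposition 2, this bounds $v(P)-v(\mathbb T)$.

*From the tree to the process.* Take $Z$ independent of the tree. Put $X_t=Y_t+\epsilon g_t(J^t)Z_t$, and put $X_t=0$ after truncation.

Let $a(\cdot)$ and $M$ be as in (1), with tolerance $\epsilon^2$. For each fixed value of $Z$, the vector $X^t$ is a function of $n_t$, so $a(X)$ is a policy on the tree. Therefore
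$$v(\mathbb T)\le\mathbb E\,Q(a(X),Y)\le v(P)+\mathbb E\|X-Y\|+\mathbb E\,M(X)+\epsilon^2 . \tag{15}$$
By (12), $\mathbb E\|X-Y\|\le(1+\eta)\,\epsilon\,\mathbb E\|Z\|$. It remains to show that $\mathbb E\,M(X)=O(\epsilon^2)$.

Let $f$ be the density of $Z$. On the event $J=j$, with $j$ regular, $X$ has the density
$$\tilde q_j(x)=\sum_{\lambda\in\Lambda}\bar q_{j,\lambda}\,f(H_j^{-1}x-\lambda),$$
where $\bar q_{j,\lambda}$ is the average of $q_j$ over the cell with center $H_j\lambda$. The symmetry of $\mathcal V$ gives $\bar q_{j,\lambda}=q_j(H_j\lambda)+O(s_j\|H_j\|^2)$. By (R1), $\sum_\lambda f(\cdot-\lambda)=1$. Taylor expansion at $x$ thus yields, almost everywhere,
$$\tilde q_j(x)=q_j(x)-\nabla q_j(x)\cdot H_j\,b(H_j^{-1}x)+O(s_j\|H_j\|^2), \tag{16}$$
where $b(x)=\sum_\lambda(x-\lambda)f(x-\lambda)$ is bounded. All terms vanish outside a neighborhood of $j$ of bounded size.

The function $b$ is $\Gamma$-periodic in $x_T$. By (R2), its mean over a period vanishes for almost every $x^{T-1}$. On the other hand, $M\nabla q_j$ is Lipschitz in $x_T$ with constant $C(1+\|j\|)s_j$. Integrating over one period in $x_T$ at a time, (16) gives
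$$\Big|\int M\,(\tilde q_j-q_j)\Big|\le C(1+\|j\|)\,s_j\,\|H_j\|^2 .$$
Since $\sum_jq_j=p$ and $\int Mp=0$, it follows from (13) that $\mathbb E\,M(X)=O(\epsilon^2)$.

We have shown that
$$\Delta(P,\mathbb T)\le(1+\eta)\,\epsilon\,\max\{T\kappa_{\mathcal V},\mathbb E\|Z\|\}+O(\epsilon^2).$$
Choose $\epsilon$ according to (14), and let $\eta\to0$. □

*Proof of Theorem 10* Propositions 2 and 11 give the first two inequalities in (8). The last one follows from Proposition 15, with the return noise of Proposition 14 or of Example 13(ii). For the remaining horizons use Example 13(i). □

## 5 The nested distance

Recall that the nested distance $\mathsf{dl}_1(P,\mathbb T)$ is the least value of $\mathbb E\|\xi-Y\|$ over couplings of the following kind: given the joint past, the next step of each process has its own conditional law [10]. We show that the estimates above cannot be obtained through this distance.

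**Proposition 16** *For the Gaussian process of Example 3 and every $K>0$,*
$$\Delta_N\sim\tau_N\sim\frac12\Big(\frac{2\pi\sqrt{27/2}}N\Big)^{1/2}\approx\frac{2.40}{\sqrt N},$$
*whereas every tree with at most $N$ leaves satisfies*
$$\mathsf{dl}_1(P,\mathbb T)\ge\Big(\frac{\pi K}{8N}\Big)^{1/2}.$$

*Proof* For the standard normal density $\phi$,
$$\Big(\int\phi^{k/(k+1)}\Big)^{k+1}=\sqrt{2\pi}\,(1+1/k)^{(k+1)/2}.$$
The product over $k=1,2$ is $\theta=2\pi\sqrt{27/2}$, and Theorem 10 gives the first claim.

Put $b=\sqrt{2\pi}/4$. A measure of mass $q$ with density at most $1/\sqrt{2\pi}$ has first absolute moment at least $bq^2$ about any point. Let the first-stage node $n$ have probability $q_n$ and $N_n$ successors, whose mean value is $\bar y_n$.

Under an admissible coupling, $\xi_2$ is normal with mean $K\xi_1$ and variance one given $(\xi_1,n_1)$, while $Y_2$ has conditional mean $\bar y_{n_1}$. Therefore
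$$\mathbb E|\xi_2-Y_2|\ge\mathbb E|K\xi_1-\bar y_{n_1}|\ge bK\sum_nq_n^2,\qquad\mathbb E|\xi_2-Y_2|\ge b\sum_n\frac{q_n}{N_n}.$$
By Hölder's inequality,
$$1=\Big(\sum_nq_n\Big)^3\le\Big(\sum_nq_n^2\Big)\Big(\sum_nq_n/N_n\Big)\,N .$$
Multiplying the two lower bounds gives the second claim. □

For large $K$, choosing the number of scenarios by the nested distance thus requires at least of the order of $K$ times as many as the optimal values need. The proposition also shows that the cost of a nonanticipative map does not in general bound the nested distance, contrary to [12, Remark 1.5].

## 6 Summary

The transportation bound is not a valid error bound in general. For smooth processes it nevertheless controls the worst-case error of fine, stagewise and stationary trees up to a universal factor. Under the conditions of Theorem 10, with $\mathcal V$ a ball, its optimal value is the exact asymptotic error of the best tree. The strength of the dependence between stages affects how fine the tree must be for these estimates to apply, but not the factors $2$, $4/3$ and $1$.

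Some questions remain open. We do not know whether the factor 2 is optimal for $m\ge2$. We have not optimized $T_0$, and we do not know whether $\Delta_N\sim\tau_N$ for scalar processes with $3\le T<T_0$. Processes without conditional densities, such as the running maximum in [11], are not covered.
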